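# Frozen steepest descent under range invariance: a convergence radius independent of the regularization parameter

Claude

*Autonomous unpublished manuscript*

**MSC:** 47A52, 65J15, 65J20

**Keywords:** nonlinear ill-posed problem; frozen steepest descent method; range invariance; balancing principle

**Abstract.** George and Sabari (2018) analysed a discretized frozen steepest descent method for $F(x)=y$ under a range invariance condition with constant $k_0$. They require an initial error of the order of the regularization parameter $\alpha$, so $\alpha$ cannot tend to zero for a fixed inexact initial guess. We remove this restriction. Under the same condition on $F$, the same iteration converges if $k_0r\le 2/9$, where $r$ bounds the combined initial, propagated data and approximation errors, provided the discretization error of the derivative is at most $\sqrt\alpha$. Under a general source condition we obtain an error bound with a smaller discretization term. For sufficiently fine discretizations it is of optimal order, both for an a priori parameter choice and for the balancing principle. A safeguarded variant has these properties on every ball of radius $R<1/k_0$ about the initial guess that contains the solution, and this threshold is sharp.

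## 1. Introduction

Many inverse problems, among them the recovery of coefficients of differential equations from boundary data, lead to an equation

$$F(x)=y,\tag{1.1}$$

where $F:D(F)\subseteq X\to Y$ is a nonlinear operator between real Hilbert spaces. We suppose that (1.1) has a solution $\hat x$, which need not depend continuously on $y$. The available data $y^\delta$ satisfy $\|y-y^\delta\|\le\delta$, with $\delta>0$.

Gradient methods

$$x_{n+1}=x_n+\beta_ns_n,\tag{1.2}$$

with search direction $s_n$ and step size $\beta_n$, are attractive because they solve no linear systems. The Landweber and steepest descent methods were analysed by Hanke, Neubauer and Scherzer [1] and by Neubauer and Scherzer [2] under the tangential cone condition. Ramlau's TIGRA method [3] and the iteratively regularized gradient method, recently studied by Kokurin [4], avoid that condition but need a source condition with a small source element.

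George and Sabari [5], following Argyros, George and Jidesh [6], considered the frozen method

$$x_{n+1}=x_n-\beta\big[K^*(F(x_n)-y^\delta)+\alpha(x_n-x_0)\big],\qquad K=F'(x_0),\tag{1.3}$$

and its discretization. They assumed range invariance of $F'$ (Assumption 2.1 below), which can be verified for several problems with boundary observations [7]. Their Theorems 2.4, 3.2 and 4.1 require

$$\|x_0-\hat x\|\le r<\min\Big\{\frac1{2k_0},\frac{2\alpha}{3M^2k_0}\Big\},\qquad M\ge\|K\|.\tag{1.4}$$

Thus $x_0$ must already have accuracy $O(\alpha)$. For fixed $x_0\ne\hat x$, these theorems do not give convergence to $\hat x$ as $\delta\to0$.

Under range invariance, convergence from a fixed neighbourhood and convergence rates are known for Newton type methods; see Kaltenbacher [7–9], Mahale and Nair [10] and Jin [11]. Each step of those methods solves a regularized linear problem, directly or by an inner iteration, and this makes the error recursion contractive. That argument is not available for (1.3), whose step operator can be expansive (Example 5.2). To our knowledge, no corresponding result has been proved for (1.3).

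In the present study we prove the following, for step sizes $\beta\le1/(M^2+\alpha)$.

1. Under Assumption 2.1, method (1.3) converges if $\|x_0-\hat x\|^2+\delta^2/\alpha\le r^2$ and $k_0r\le2/9$. The convergence factor is $1-\alpha\beta$, which is optimal even for linear equations.
2. Let $\varepsilon_h\le\sqrt\alpha$ be the discretization error of $K$, and let $b_h$, the best approximation error of $\hat x$, be included in $r$. Under a source condition with index function $\varphi$, the discretized method reaches the error $\frac{27}8(\varphi(\alpha)+b_h+\delta/\sqrt\alpha)$. The term $\varepsilon_h/\sqrt\alpha$ of [5] is absent.
3. With a safeguard, such estimates hold whenever Assumption 2.1 holds on a ball of radius $R<1/k_0$. They also hold under the weaker Assumption 2.2, which needs neither differentiability nor exact range invariance.
4. If $\varphi(\lambda)/\sqrt\lambda$ is nonincreasing, $\lceil 1/(\alpha\beta)\rceil$ steps give this order of accuracy. For general $\varphi$ a logarithmic factor appears. Under Assumption 2.2 it can be necessary, but continuation in $\alpha$ removes it for the safeguarded method.

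The order of the error in $\delta$ is the one known for Newton type methods. What is new is that the plain iteration (1.3) attains it from a fixed initial guess. The main tool is Lemma 2.5, which bounds the whole orbit uniformly in $\alpha$, although single steps may increase the error.

Section 2 contains the convergence analysis and Section 3 the finite dimensional realization. Error bounds and parameter choice are treated in Section 4, and examples in Section 5.

## 2. Convergence analysis of method (1.3)

We write $\overline B_R(x)$ for the closed ball with centre $x$ and radius $R$, and fix $M>0$. The first assumption is that of [5], restricted to a ball.

**Assumption 2.1.** We have $\hat x\in\overline B_R(x_0)\subseteq D(F)$, the operator $F$ is Fréchet differentiable on this ball, and $K=F'(x_0)$ satisfies $\|K\|\le M$. For $x\in\overline B_R(x_0)$ and $v\in X$ there is $\Phi(x,v)\in X$ with

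$$[F'(x)-K]v=K\Phi(x,v),\qquad\|\Phi(x,v)\|\le k_0\|x-x_0\|\,\|v\|.$$

Our proofs use only the following condition.

**Assumption 2.2.** There are a closed convex set $Q\subseteq D(F)$ containing $\hat x$, a linear operator $K:X\to Y$ with $\|K\|\le M$, and constants $\kappa\in[0,1)$ and $\eta\ge0$ such that

$$|\langle F(x)-F(z)-K(x-z),w\rangle|\le\kappa\|x-z\|\big(\|K^*w\|^2+\eta^2\|w\|^2\big)^{1/2}\tag{2.1}$$

for all $x,z\in Q$ and $w\in Y$.

The source condition of [5] is needed only for rates.

**Assumption 2.3.** There are $a\ge M^2$ and a continuous, strictly increasing function $\varphi$ on $[0,a]$ with $\varphi(0)=0$ such that

$$\sup_{0\le\lambda\le a}\frac{\alpha\varphi(\lambda)}{\lambda+\alpha}\le\varphi(\alpha)\quad(0<\alpha\le a),$$

and $x_0-\hat x=\varphi(K^*K)v$ for some $v$ with $\|v\|\le1$.

**Remark 2.4.** For differentiable $F$, the mean value theorem shows that the left side of (2.1) equals $|\langle(F'(\xi)-K)(x-z),w\rangle|$ for some $\xi$ between $x$ and $z$. Take $Q=\overline B_R(x_0)\ni\hat x$.

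1. Assumption 2.1 with $k_0R<1$ implies Assumption 2.2 with $\kappa=k_0R$ and $\eta=0$.
2. The condition $\|F'(x)-K\|\le L_0\|x-x_0\|$ on $Q$ implies (2.1) with any $\kappa\in(0,1)$ and $\eta=L_0R/\kappa$.

Let $\Pi$ be the metric projection onto $Q$. For $x,z\in X$ put

$$F_Q(x)=F(\Pi x)+K(x-\Pi x),\qquad E(x,z)=F_Q(x)-F_Q(z)-K(x-z).\tag{2.2}$$

Then $F_Q=F$ on $Q$. Since $E(x,z)=E(\Pi x,\Pi z)$ and $\Pi$ is nonexpansive, $F_Q$ satisfies (2.1) on all of $X$. The *safeguarded method* is

$$x_{n+1}=x_n-\beta\big[K^*(F_Q(x_n)-y^\delta)+\alpha(x_n-x_0)\big].\tag{2.3}$$

It coincides with (1.3) as long as the iterates lie in $Q$. By induction it can be written as

$$x_n=x_0+K^*w_n,\qquad d_n=F_Q(x_n)-y^\delta+\alpha w_n,\qquad w_{n+1}=w_n-\beta d_n,\qquad w_0=0.\tag{2.4}$$

The associated regularized equation is

$$K^*(F_Q(x)-y^\delta)+\alpha(x-x_0)=0.\tag{2.5}$$

The substitution $x=x_0+K^*w$ is a classical device for Hammerstein equations [12]. It will give a contraction in $Y$, but this does not by itself keep $x_n$ in a fixed ball as $\alpha\to0$. That is the purpose of the next lemma. Its three-term potential is modelled on the one of Taylor and Bach [13, Theorem 3] for convex minimization, although our iteration need not come from an objective function. Throughout, $\sigma=1-\kappa^2$.

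**Lemma 2.5.** *Let $L:H_1\to H_2$ be a linear operator between real Hilbert spaces with $\|L\|\le1$, and let $0\le\kappa<1$. Suppose that $e_n,f_n\in H_1$ satisfy, for all $n\ge0$,*

$$e_{n+1}=e_n-L^*L(e_n-f_n),\qquad\|f_n\|\le\kappa\|e_n\|,\qquad\|f_{n+1}-f_n\|\le\kappa\|e_{n+1}-e_n\|.\tag{2.6}$$

*Put $\rho_n=\|L(e_n-f_n)\|^2$. Then*

$$\|e_n\|^2+n\rho_n\le\sigma^{-2}\|e_0\|^2.\tag{2.7}$$

*Moreover, for every decomposition $e_0=u+L^*\omega_0$,*

$$\|e_n\|\le\sigma^{-3/2}\Big(\|u\|+\frac{\|\omega_0\|}{\sqrt{n+1}}\Big).\tag{2.8}$$

**Proof.** Put $p_n=e_n-f_n$ and $s_n=L^*Lp_n=e_n-e_{n+1}$. Then $\rho_n=\langle p_n,s_n\rangle\ge\|s_n\|^2$.

*Step 1: three one-step relations.* Let $\Delta=p_{n+1}-p_n$, so that $\Delta+s_n=f_n-f_{n+1}$. Then

$$\rho_{n+1}-\rho_n=2\langle s_n,\Delta\rangle+\|L\Delta\|^2\le\|\Delta+s_n\|^2-\|s_n\|^2\le-\sigma\|s_n\|^2.\tag{2.9}$$

Expanding $\|e_n-s_n\|^2$ gives

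$$\|e_{n+1}\|^2-\|e_n\|^2=-2\rho_n-2\langle f_n,s_n\rangle+\|s_n\|^2.\tag{2.10}$$

Given $e_0=u+L^*\omega_0$, define $\omega_{n+1}=\omega_n-Lp_n$. Then $L^*\omega_n=e_n-u$ and

$$W_n:=\|\omega_n\|^2-\|e_n-u\|^2\ge0.$$

Insert $\omega_n=\omega_{n+1}+Lp_n$ and $e_n=e_{n+1}+s_n$, and use $p_n-s_n=e_{n+1}-f_n$. This gives

$$W_{n+1}-W_n=-2\langle e_{n+1}-u,e_{n+1}-f_n\rangle-\rho_n+\|s_n\|^2.$$

The first term on the right equals $\|u\|^2+\|f_n\|^2-\|e_{n+1}\|^2-\|e_{n+1}-f_n-u\|^2$. Hence

$$W_{n+1}-W_n\le\|u\|^2+\|f_n\|^2-\|e_{n+1}\|^2-\rho_n+\|s_n\|^2.\tag{2.11}$$

*Step 2: the potential.* Take $u=e_0$ and $\omega_0=0$. For $n\ge1$ set

$$\tau_n=1+\sigma^2(n-1),\qquad a_n=\frac{\kappa^2}\sigma+n\tau_n,\qquad V_n=a_n\rho_n+W_n+\tau_n\|e_n\|^2.$$

We have $a_{n+1}-a_n=1+2\sigma^2n$ and

$$c_n:=\sigma a_{n+1}-1-\sigma^2n=(\sigma-\sigma^2+\sigma^3)n+\sigma^3n^2\ge\sigma^3n^2.$$

By (2.9),

$$a_{n+1}\rho_{n+1}-a_n\rho_n\le(1+2\sigma^2n)\rho_n-\sigma a_{n+1}\|s_n\|^2.$$

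By (2.10),

$$\tau_{n+1}\|e_{n+1}\|^2-\tau_n\|e_n\|^2=\|e_{n+1}\|^2-(1-\sigma^2)\|e_n\|^2+\sigma^2n\big(\|s_n\|^2-2\rho_n-2\langle f_n,s_n\rangle\big).$$

Add these two relations to (2.11). The terms in $\rho_n$ and $\|e_{n+1}\|^2$ cancel, and

$$\begin{aligned}V_{n+1}-V_n&\le\|e_0\|^2+\|f_n\|^2-(1-\sigma^2)\|e_n\|^2-2\sigma^2n\langle f_n,s_n\rangle-c_n\|s_n\|^2\\&\le\|e_0\|^2+(1+\sigma)\|f_n\|^2-(1-\sigma^2)\|e_n\|^2\le\|e_0\|^2.\end{aligned}$$

Here we completed the square in $s_n$ and used $(1+\sigma)\kappa^2=1-\sigma^2$.

*Step 3: the first iterate.* We have $a_1=1/\sigma$ and $W_1=\rho_0-\|s_0\|^2$. By (2.9) and (2.10),

$$V_1\le\|e_0\|^2+\frac{\kappa^2}\sigma\langle p_0,s_0\rangle-2\langle f_0,s_0\rangle-\|s_0\|^2\le\|e_0\|^2+\Big\|\frac{\kappa^2}{2\sigma}p_0-f_0\Big\|^2.$$

Put $t=\kappa(1-\kappa)/2$. Since $\|p_0\|\le(1+\kappa)\|e_0\|$, the last norm is at most $\kappa(1+t)\|e_0\|/\sigma$. Also $t^2\le1-\kappa$, so $(1+t)^2\le1+\sigma$. Therefore

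$$V_1\le\Big(1+\frac{\kappa^2(1+\sigma)}{\sigma^2}\Big)\|e_0\|^2=\sigma^{-2}\|e_0\|^2.$$

Together with Step 2 this yields, for $n\ge1$,

$$\tau_n(n\rho_n+\|e_n\|^2)\le V_n\le(\sigma^{-2}+n-1)\|e_0\|^2=\tau_n\sigma^{-2}\|e_0\|^2.$$

This proves (2.7), the case $n=0$ being trivial.

*Step 4: proof of (2.8).* For a general decomposition, sum (2.11), using $\|s_j\|^2\le\rho_j$ and $\|f_j\|\le\kappa\|e_j\|$. Since $\|e_0\|^2+W_0\le(\|u\|+\|\omega_0\|)^2$, we obtain

$$\sigma\sum_{j=0}^n\|e_j\|^2\le n\|u\|^2+\|e_0\|^2+W_0\le\big(\sqrt{n+1}\,\|u\|+\|\omega_0\|\big)^2.$$

Applying (2.7) to the sequence started at index $j$ gives $\|e_j\|\ge\sigma\|e_n\|$ for $j\le n$. Now (2.8) follows. □

**Theorem 2.6.** *Let Assumption 2.2 hold, and let $\alpha,\beta,r>0$ satisfy*

$$\eta^2\le\alpha,\qquad\beta(M^2+\alpha)\le1,\qquad\|x_0-\hat x\|^2+\frac{\delta^2}\alpha\le r^2.\tag{2.12}$$

*Put*

$$q=\big[(1-\alpha\beta)(1-\alpha\beta+\beta\kappa^2\eta^2)\big]^{1/2},$$

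*so that $1-\alpha\beta\le q\le e^{-\alpha\beta/2}$. Then (2.5) has a unique solution $x_\alpha^\delta\in X$, and the iterates (2.3) satisfy*

$$\|x_n-\hat x\|\le\frac r{1-\kappa^2},\tag{2.13}$$

$$\|x_n-x_\alpha^\delta\|\le\frac{4r}{(1-\kappa)^{3/2}}\,q^n.\tag{2.14}$$

*Further,*

$$\|x_n-x_\alpha^\delta\|\le\frac{\|d_n\|}{\sqrt{\sigma\alpha}},\qquad\|d_{n+1}\|\le q\|d_n\|,\tag{2.15}$$

$$\|d_n\|\le\frac{3r\sqrt\alpha}{1-\kappa}\,q^n\qquad\text{for }n\ge m:=\Big\lfloor\frac1{2\alpha\beta}\Big\rfloor.\tag{2.16}$$

**Proof.** *Step 1: a contraction in $Y$.* Let

$$d(w)=F_Q(x_0+K^*w)-y^\delta+\alpha w,\qquad S(w)=w-\beta d(w).$$

The operator $U=(1-\alpha\beta)I-\beta KK^*$ is positive semidefinite. With $\omega=w-w'$,

$$S(w)-S(w')=U\omega-\beta E(x_0+K^*w,x_0+K^*w').$$

For $\|v\|=1$, inequality (2.1) and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\langle S(w)-S(w'),v\rangle|^2&\le\big(\langle U\omega,\omega\rangle+\beta\|K^*\omega\|^2\big)\big(\langle Uv,v\rangle+\beta\kappa^2(\|K^*v\|^2+\eta^2)\big)\\&\le q^2\|\omega\|^2.\end{aligned}$$

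So $d$ has a unique zero $w_*$, and $w_n\to w_*$. Since $\beta d_n=w_n-w_{n+1}$, we also have $\|d_{n+1}\|\le q\|d_n\|$.

The element $x_\alpha^\delta=x_0+K^*w_*$ solves (2.5). Conversely, if $x$ solves (2.5), then $w=(y^\delta-F_Q(x))/\alpha$ satisfies $x=x_0+K^*w$ and $d(w)=0$. This proves uniqueness.

*Step 2: the residual bound.* Let $G=KK^*+\alpha I$. Since $\eta^2\le\alpha$, taking $w=G^{-1/2}v$ in (2.1) shows that

$$\|G^{-1/2}E(x,z)\|\le\kappa\|x-z\|\qquad(x,z\in X).\tag{2.17}$$

With $\omega=w_n-w_*$ we have $d_n=G\omega+E(x_n,x_\alpha^\delta)$. Hence

$$2\langle d_n,\omega\rangle\ge2\|G^{1/2}\omega\|^2-2\kappa\|K^*\omega\|\,\|G^{1/2}\omega\|\ge\sigma\|K^*\omega\|^2+\alpha\|\omega\|^2.$$

The left side is at most $\|d_n\|^2/\alpha+\alpha\|\omega\|^2$. This completes (2.15).

*Step 3: the orbit bound.* Define $A:X\times Y\to Y$ by $A(v,w)=Kv+\sqrt\alpha\,w$. Then $AA^*=G$, so $L=\sqrt\beta A$ has norm at most one. Put

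$$e_n=\Big(x_n-\hat x,\ \sqrt\alpha\,w_n-\frac{y^\delta-y}{\sqrt\alpha}\Big),\qquad f_n=-A^*G^{-1}E(x_n,\hat x).$$

By (2.4), $A(e_n-f_n)=d_n$ and $e_{n+1}-e_n=-\beta A^*d_n$. Moreover,

$$\|A^*G^{-1}v\|=\|G^{-1/2}v\|,\qquad E(x_{n+1},\hat x)-E(x_n,\hat x)=E(x_{n+1},x_n).$$

Thus (2.17) gives (2.6). Here $\|e_0\|\le r$ and $\rho_n=\beta\|d_n\|^2$, so (2.7) proves (2.13). It also gives

$$(n+1)\beta\|d_n\|^2\le n\rho_n+(1+\kappa)^2\|e_n\|^2\le\frac{r^2}{(1-\kappa)^2}.$$

*Step 4: the rate.* We have $q^m\ge1-m\alpha\beta\ge1/2$ and $(m+1)\beta>1/(2\alpha)$. Hence, for $n\ge m$,

$$\|d_n\|\le q^{n-m}\|d_m\|\le\frac{2\sqrt{2\alpha}\,r}{1-\kappa}\,q^n.$$

This proves (2.16) and, by (2.15), also (2.14) for $n\ge m$. For $n<m$, estimate (2.13) and its limit give $\|x_n-x_\alpha^\delta\|\le2r/\sigma\le4rq^n/\sigma$, which again implies (2.14). □

The bound (2.13) allows us to remove the safeguard.

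**Theorem 2.7.** *Let Assumption 2.1 hold with $R=5r/2$, where $k_0r\le2/9$. Let $\alpha>0$, $0<\beta\le1/(M^2+\alpha)$ and $\|x_0-\hat x\|^2+\delta^2/\alpha\le r^2$. Then the iterates of (1.3) are well defined and lie in $\overline B_{3r/2}(\hat x)\subseteq\overline B_R(x_0)$. They converge to the unique solution $x_\alpha^\delta\in\overline B_R(x_0)$ of $K^*(F(x)-y^\delta)+\alpha(x-x_0)=0$, and*

$$\|x_n-x_\alpha^\delta\|\le14\,r\,(1-\alpha\beta)^n.$$

**Proof.** By Remark 2.4, Theorem 2.6 applies with $Q=\overline B_R(x_0)$, $\kappa=5/9$ and $\eta=0$. Since $1/\sigma=81/56<3/2$, the iterates (2.3) and their limit lie in $\overline B_{3r/2}(\hat x)\subseteq Q$. There $F_Q=F$, so they are the iterates of (1.3). Finally, $4(1-\kappa)^{-3/2}=27/2$. □

**Remark 2.8.**

1. The inequality $k_0r\le2/9$ follows from (1.4) whenever $\alpha\le M^2/3$. The factor obtained in [5] is $1-\alpha\beta+\frac32\beta M^2k_0r$, with leading constant $1$ instead of $14$.
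2. A local theorem needs some bound on $\delta/\sqrt\alpha$ in terms of $r$. For $F(x)=\sqrt\alpha\,x$ on $\mathbb R$, $x_0=\hat x=0$ and $y^\delta=\delta$, the limit is $\delta/(2\sqrt\alpha)$.
3. Under the Lipschitz condition of Remark 2.4(2) alone, the same proof applies with $\eta=9L_0r/2$ and factor $q$. It gives the radius $r\le2\sqrt\alpha/(9L_0)$, in place of $r<\alpha/(ML_0)$ in [5, Remark 2.5].

## 3. Finite dimensional realization of method (1.3)

Let $P_h$ be the orthogonal projection onto a finite dimensional subspace $X_h\subseteq X$. Everything below also holds for $P_h=I$. Put

$$K_h=KP_h,\qquad\varepsilon_h=\|K(I-P_h)\|,\qquad b_h=\|(I-P_h)\hat x\|,\qquad\eta_h^2=\eta^2+\varepsilon_h^2.$$

The discretized method starts from $x_{0,\alpha}^{h,\delta}=P_hx_0$ and reads

$$x_{n+1,\alpha}^{h,\delta}=x_{n,\alpha}^{h,\delta}-\beta\big[K_h^*(F_Q(x_{n,\alpha}^{h,\delta})-y^\delta)+\alpha(x_{n,\alpha}^{h,\delta}-P_hx_0)\big].\tag{3.1}$$

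With $F$ in place of $F_Q$, this is exactly the method of [5, (3.1)]. As in (2.4), it can be written as

$$x_{n,\alpha}^{h,\delta}=P_hx_0+K_h^*w_n,\qquad d_n^h=F_Q(x_{n,\alpha}^{h,\delta})-y^\delta+\alpha w_n,\qquad w_{n+1}=w_n-\beta d_n^h,\qquad w_0=0.$$

The regularized equation becomes

$$K_h^*(F_Q(x)-y^\delta)+\alpha(x-P_hx_0)=0,\qquad x\in X_h.\tag{3.2}$$

**Theorem 3.1.** *Let Assumption 2.2 hold, and let $\alpha,\beta,r>0$ satisfy*

$$\eta_h^2\le\alpha,\qquad\beta(M^2+\alpha)\le1,\qquad\|x_0-\hat x\|^2+\Big(\frac\delta{\sqrt\alpha}+2b_h\Big)^2\le r^2.\tag{3.3}$$

*Then (3.2) has a unique solution $x_\alpha^{h,\delta}$. Estimates (2.13)–(2.16) hold for $x_{n,\alpha}^{h,\delta}$, $x_\alpha^{h,\delta}$ and $d_n^h$, with $q$ replaced by*

$$q_h=\big[(1-\alpha\beta)(1-\alpha\beta+\beta\kappa^2\eta_h^2)\big]^{1/2}\le e^{-\alpha\beta/2}.$$

**Proof.** Let $F_h(x)=F_Q(x)-K(I-P_h)x$. Then $F_h=F_Q$ on $X_h$, and

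$$F_h(x)-F_h(z)-K_h(x-z)=E(x,z),\qquad\|K^*w\|^2\le\|K_h^*w\|^2+\varepsilon_h^2\|w\|^2.$$

So $F_h$ satisfies Assumption 2.2 on the whole space, with $K_h$, $\kappa$ and $\eta_h$. Also

$$\|y^\delta-F_h(\hat x)\|\le\delta+\varepsilon_hb_h\le\delta+\sqrt\alpha\,b_h,\qquad\|P_hx_0-\hat x\|^2\le\|x_0-\hat x\|^2+b_h^2.$$

Hence (3.3) implies (2.12) for the equation $F_h(x)=F_h(\hat x)$, with initial guess $P_hx_0$ and noise level $\delta+\varepsilon_hb_h$. For this equation the iterates (2.3) and all solutions of (2.5) lie in $X_h$, so (2.3) and (2.5) become (3.1) and (3.2). Apply Theorem 2.6. □

**Theorem 3.2.** *Let Assumption 2.1 hold with $R=5r/2$ and $k_0r\le2/9$, and let (3.3) hold with $\eta=0$. Then the iteration (3.1) with $F$ in place of $F_Q$ is well defined and stays in $\overline B_{3r/2}(\hat x)$. It satisfies the conclusions of Theorem 3.1 with $Q=\overline B_R(x_0)$ and $\kappa=5/9$.*

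**Proof.** By Remark 2.4 and Theorem 3.1, the safeguarded iterates are within distance $81r/56$ of $\hat x$. Hence they lie in $Q$, where $F_Q=F$. □

## 4. Error bounds under source conditions

We treat two cases together.

- **Case A (safeguarded method).** Assumption 2.2 holds and (3.1) is used. Here $r$ may be arbitrarily large, so the last condition in (3.3) is no restriction.
- **Case B (method of [5]).** Assumption 2.1 holds with $R=5r/2$ and $k_0r\le2/9$, and (3.1) is used with $F$ in place of $F_Q$. Here $\kappa=5/9$ and $\eta=0$.

Put

$$z_\alpha=\alpha(K^*K+\alpha I)^{-1}(x_0-\hat x),\qquad\chi(\alpha)=\langle z_\alpha,x_0-\hat x\rangle^{1/2}.$$

Under Assumption 2.3, $\|z_\alpha\|\le\varphi(\alpha)$ for $\alpha\le a$.

We first estimate the error of the limit, assuming (3.3). For linear equations, discretization at the level $\varepsilon_h\le\sqrt\alpha$ is familiar from Plato and Vainikko [14] and Mathé and Pereverzev [15]. Let

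$$T=(K_h^*K_h+\alpha I)^{-1}K_h^*,\qquad\Gamma=TK(I-P_h).$$

Then $\|T\|\le1/(2\sqrt\alpha)$ and $\|\Gamma\|\le1/2$. Since $\|K_h^*(K_hK_h^*+\alpha I)^{-1/2}\|\le1$, inequality (2.17) for $F_h$ gives

$$\|TE(x,z)\|\le\kappa\|x-z\|.\tag{4.1}$$

For $x=x_\alpha^{h,\delta}$, equation (3.2) reads

$$(K_h^*K_h+\alpha I)x=P_h(K^*K+\alpha I)(\hat x+z_\alpha)+K_h^*\big(y^\delta-y-E(x,\hat x)\big).$$

Because $P_h(K^*K+\alpha I)=(K_h^*K_h+\alpha I)(P_h+\Gamma)$, it follows that

$$x-\hat x=(P_h+\Gamma)z_\alpha+\big[\Gamma\hat x-(I-P_h)\hat x\big]+T(y^\delta-y)-TE(x,\hat x).$$

The first term has norm at most $\|P_hz_\alpha\|+\frac12\|(I-P_h)z_\alpha\|\le\frac{\sqrt5}2\|z_\alpha\|$. The two vectors in the bracket are orthogonal, with norms at most $b_h/2$ and $b_h$. Thus (4.1) yields

$$\|x_\alpha^{h,\delta}-\hat x\|\le\frac1{2(1-\kappa)}\Big(\sqrt5\,(\|z_\alpha\|+b_h)+\frac\delta{\sqrt\alpha}\Big).\tag{4.2}$$

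We can now state the main theorem.

**Theorem 4.1.** *In Case A or Case B, let (3.3) hold. Put $C=\frac3{2(1-\kappa)}$, so that $C=27/8$ in Case B.*

*(a) Let Assumption 2.3 hold and $\alpha\le a$. Then, for every $n$,*

$$\|x_{n,\alpha}^{h,\delta}-\hat x\|\le\frac{4r\,q_h^n}{(1-\kappa)^{3/2}}+\frac1{2(1-\kappa)}\Big(\sqrt5\,(\varphi(\alpha)+b_h)+\frac\delta{\sqrt\alpha}\Big).\tag{4.3}$$

*The computable index $n_\delta=\min\{n:\|d_n^h\|\le\delta\}$ satisfies*

$$n_\delta\le\Big\lceil\frac2{\alpha\beta}\ln\frac{3r\sqrt\alpha}{(1-\kappa)\delta}\Big\rceil,\tag{4.4}$$

*and for all $n\ge n_\delta$,*

$$\|x_{n,\alpha}^{h,\delta}-\hat x\|\le C\Big(\varphi(\alpha)+b_h+\frac\delta{\sqrt\alpha}\Big).\tag{4.5}$$

*(b) Without a source condition, for all $n\ge1/(\alpha\beta)$,*

$$\|x_{n,\alpha}^{h,\delta}-\hat x\|\le2\sigma^{-3/2}\Big(\chi(\alpha)+b_h+\frac\delta{\sqrt\alpha}\Big).\tag{4.6}$$

*If Assumption 2.3 holds, $\alpha\le a$, and $\varphi(\lambda)/\sqrt\lambda$ is nonincreasing, then $\chi(\alpha)\le\varphi(\alpha)$.*

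**Proof.** (a) Estimate (4.3) follows from (4.2) and Theorems 3.1 and 3.2. Since $r\sqrt\alpha\ge\delta$, the right side of (4.4) exceeds $1/(2\alpha\beta)$. Hence (2.16) and $q_h\le e^{-\alpha\beta/2}$ prove (4.4). For $n\ge n_\delta$, (2.15) gives

$$\|x_{n,\alpha}^{h,\delta}-x_\alpha^{h,\delta}\|\le\frac\delta{\sqrt{\sigma\alpha}}\le\frac\delta{(1-\kappa)\sqrt\alpha}.$$

Adding (4.2) proves (4.5).

(b) Consider Step 3 of the proof of Theorem 2.6 for $F_h$. There $L^*w=\sqrt\beta\,(P_hK^*w,\sqrt\alpha\,w)$ and

$$e_0=\big(P_hx_0-\hat x,\,-\zeta/\sqrt\alpha\big),\qquad\zeta=y^\delta-F_h(\hat x).$$

Let $\bar w=(KK^*+\alpha I)^{-1}K(x_0-\hat x)$. Then

$$x_0-\hat x-K^*\bar w=z_\alpha,\qquad\|z_\alpha\|^2+\alpha\|\bar w\|^2=\chi(\alpha)^2.$$

Choose $\omega_0=\bar w/\sqrt\beta$, so that

$$u=e_0-L^*\omega_0=\big(P_hz_\alpha,-\sqrt\alpha\,\bar w\big)-\big((I-P_h)\hat x,\zeta/\sqrt\alpha\big).$$

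We obtain $\|u\|\le\chi(\alpha)+2b_h+\delta/\sqrt\alpha$ and $\|\omega_0\|/\sqrt{n+1}\le\sqrt\alpha\|\bar w\|\le\chi(\alpha)$. Now (2.8) gives (4.6).

Finally, $\chi(\alpha)^2\le\sup_\lambda\alpha\varphi(\lambda)^2/(\lambda+\alpha)$. This is at most $\varphi(\alpha)^2$, by monotonicity of $\varphi$ for $\lambda\le\alpha$ and of $\varphi(\lambda)^2/\lambda$ for $\lambda\ge\alpha$. □

In the rest of this section $\eta=0$, and $\beta\le1/(M^2+a)$ is fixed. When no source condition is assumed, $a$ is any positive number.

### 4.1. A priori choice of the parameter

Let $\psi(\lambda)=\lambda\sqrt{\varphi^{-1}(\lambda)}$ and $\alpha_\delta=\varphi^{-1}(\psi^{-1}(\delta))$. Then $\varphi(\alpha_\delta)=\delta/\sqrt{\alpha_\delta}=\psi^{-1}(\delta)$.

**Theorem 4.2.** *In Case A or Case B, let $x_0$ and $r>\|x_0-\hat x\|$ be fixed.*

*(a) Suppose that $x_0-\hat x\perp\ker K$. If $\alpha$, $\delta^2/\alpha$ and $b_h$ tend to zero, with $\varepsilon_h^2\le\alpha$ and $n\ge1/(\alpha\beta)$, then $x_{n,\alpha}^{h,\delta}\to\hat x$.*

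*(b) Let Assumption 2.3 hold and $\alpha=\max\{\alpha_\delta,\varepsilon_h^2\}$. For all sufficiently small $\delta$, $\varepsilon_h$ and $b_h$,*

$$\|x_{n_\delta,\alpha}^{h,\delta}-\hat x\|\le C\big(2\psi^{-1}(\delta)+\varphi(\varepsilon_h^2)+b_h\big).$$

**Proof.** In both parts (3.3) eventually holds. In (a), the spectral theorem gives $\chi(\alpha)\to0$, and we apply (4.6). In (b), we use (4.5) together with $\delta/\sqrt\alpha\le\psi^{-1}(\delta)$ and $\varphi(\alpha)\le\psi^{-1}(\delta)+\varphi(\varepsilon_h^2)$. □

For $\varphi(\lambda)=\lambda^\nu$ with $0<\nu\le1$, the error is

$$O\big(\delta^{2\nu/(2\nu+1)}+\varepsilon_h^{2\nu}+b_h\big).$$

The bound in [5, Theorem 4.2] is $O((\delta+\varepsilon_h)^{2\nu/(2\nu+1)})$, with $b_h$ assumed to be at most of that order. Thus the requirement on $\varepsilon_h$ for the optimal rate is relaxed from $O(\delta)$ to $O(\delta^{1/(2\nu+1)})$. The term $b_h$ is unavoidable for approximations from $X_h$.

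Continuation in $\alpha$, an idea used in [3], removes the logarithm in (4.4) for every $\varphi$.

**Theorem 4.3.** *In Case A, let Assumption 2.3 hold, $0<\alpha\le a$ and $\varepsilon_h^2\le\alpha$. Choose the integer $J$ with $a/2<2^J\alpha\le a$. Starting from $P_hx_0$, perform for $j=J,J-1,\dots,0$ in turn*

$$\Big\lceil\frac{16}{(1-\kappa)^4\,2^j\alpha\beta}\Big\rceil$$

*steps of (3.1) with parameter $2^j\alpha$, each time continuing from the last iterate. The total number of steps is at most $34(1-\kappa)^{-4}/(\alpha\beta)$, and the final error is at most $\frac52C(\varphi(\alpha)+b_h+\delta/\sqrt\alpha)$.*

**Proof.** Consider one stage, with parameter $\gamma=2^j\alpha$ and iterates $x_n\in X_h$. By (3.2) and (4.1), relations (2.6) hold with

$$L=\big[\beta(K_h^*K_h+\gamma I)\big]^{1/2},\qquad e_n=x_n-x_\gamma^{h,\delta},\qquad f_n=-TE(x_n,x_\gamma^{h,\delta}).$$

Here $\rho_n\ge\gamma\beta(1-\kappa)^2\|e_n\|^2$. By (2.7) and $\sigma\ge1-\kappa$, the stage divides the distance to $x_\gamma^{h,\delta}$ by at least $4$.

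Put $\Lambda_j=\|z_\gamma\|+b_h+\delta/\sqrt\gamma$. Let $\mathcal E_j$ be the error after this stage, and let $\mathcal E_{J+1}=\|P_hx_0-\hat x\|$. By (4.2),

$$\mathcal E_j\le\tfrac14\mathcal E_{j+1}+\tfrac54C\Lambda_j.$$

The spectral theorem gives $\Lambda_{j+1}\le2\Lambda_j$ and, since $2^J\alpha>M^2/2$, also $\mathcal E_{J+1}\le3\Lambda_J$. Downward induction yields $\mathcal E_j\le\frac52C\Lambda_j$. The step count follows by summing a geometric series, using $2^j\alpha\beta\le1$. □

### 4.2. Balancing principle

When $\varphi$ is unknown we use the rule of Pereverzev and Schock [16]. Fix $\mu>1$ and $0<\alpha_0\le a$. Let $\alpha_i=\mu^{2i}\alpha_0$ for $0\le i\le N$, where $N$ is the largest index with $\alpha_N\le a$. Let $x^{(i)}$ be the iterate (3.1) for $\alpha_i$, stopped at the corresponding index $n_\delta$, and put

$$k=\max\Big\{i:\|x^{(i)}-x^{(j)}\|\le\frac{4C\delta}{\sqrt{\alpha_j}}\ \text{ for all }j\le i\Big\}.$$

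This rule uses neither $\varphi$ nor $b_h$.

**Theorem 4.4.** *In Case A or Case B, let Assumption 2.3 hold and let (3.3) hold for $\alpha_0$. Then*

$$\|x^{(k)}-\hat x\|\le6\mu C\min_{0\le i\le N}\Big(\varphi(\alpha_i)+b_h+\frac\delta{\sqrt{\alpha_i}}\Big).$$

*If $\alpha_0\le\max\{\alpha_\delta,\varepsilon_h^2\}\le a$, the minimum is at most $(1+\mu)\psi^{-1}(\delta)+\varphi(\varepsilon_h^2)+b_h$.*

**Proof.** We follow the argument of [16]. Put $\theta_i=\varphi(\alpha_i)+b_h$ and $\lambda_i=\delta/\sqrt{\alpha_i}$. Condition (3.3) holds for every $\alpha_i$, so (4.5) gives $\|x^{(i)}-\hat x\|\le C(\theta_i+\lambda_i)$.

If $\theta_0>\lambda_0$, comparison with $x^{(0)}$ gives $\|x^{(k)}-\hat x\|\le6C\theta_0\le6C\theta_i$ for every $i$.

Otherwise, let $l=\max\{i:\theta_i\le\lambda_i\}$. For $j\le l$ we have $\|x^{(l)}-x^{(j)}\|\le4C\lambda_j$. Hence $k\ge l$ and $\|x^{(k)}-\hat x\|\le6C\lambda_l$. Now $\lambda_l\le\lambda_i$ for $i\le l$, while $\lambda_l=\mu\lambda_{l+1}<\mu\theta_i$ for $i>l$. This proves the first claim.

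For the second, take the largest $\alpha_i$ not exceeding $\max\{\alpha_\delta,\varepsilon_h^2\}$. □

**Remark 4.5.** Let $\|x_0-\hat x\|<r$ and $c>(r^2-\|x_0-\hat x\|^2)^{-1}$. Then $\alpha_0=\max\{c\delta^2,\varepsilon_h^2\}$ meets all requirements of Theorem 4.4 for small $\delta$, $\varepsilon_h$ and $b_h$, because $\alpha_\delta/\delta^2\to\infty$. In Case A any $c>0$ may be used.

## 5. Examples

The examples are analytical. The first is an application, and the others show the limits of possible improvement.

**Example 5.1 (global convergence).** Let $\Omega$ have finite measure, let $K_0:L^2(\Omega)\to Y$ be bounded and linear, and let $F(x)=K_0(g\circ x)$. Suppose that the difference quotients of $g:\mathbb R\to\mathbb R$ lie in $[c_1,c_2]\subset(0,\infty)$. Then Assumption 2.2 holds with

$$Q=L^2(\Omega),\qquad K=\frac{c_1+c_2}2K_0,\qquad\kappa=\frac{c_2-c_1}{c_2+c_1},\qquad\eta=0.$$

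Here $F_Q=F$. So the results for Case A apply to iteration (1.3) with this $K$, with no smallness condition on $x_0-\hat x$.

**Example 5.2 (the step operator need not be a contraction).** The map $F(s,t)=s-k_0t^2/2$ from $\mathbb R^2$ to $\mathbb R$ satisfies Assumption 2.1 with $x_0=0$ and $M=1$. For $\beta=1/(1+\alpha)$, the derivative of the step operator with respect to $t$ is $(k_0t,1)/(1+\alpha)$. Its norm exceeds one as soon as $k_0^2t^2>2\alpha+\alpha^2$. Hence on no fixed ball about $x_0$ is the step operator nonexpansive for all small $\alpha$.

**Example 5.3 (the threshold $k_0R<1$ is sharp).** Let $F(x)=x-k_0x^2/2$ on $\mathbb R$, with $x_0=0$ and $R=1/k_0$. Assumption 2.1 holds. For small $\delta$, the points $1/k_0$ and $1/k_0-\sqrt{2\delta/k_0}$ lie in the ball and satisfy Assumption 2.3 with $\varphi(\lambda)=\lambda/k_0$. Their images differ by $\delta$. Every reconstruction method therefore has worst-case error at least $\sqrt{\delta/(2k_0)}$, whereas $\psi^{-1}(\delta)$ is of order $\delta^{2/3}$.

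**Example 5.4 (the convergence factor and the logarithm are sharp).** Let $X=Y=\ell^2(\mathbb N_0)$, $K=\operatorname{diag}(2^{-j/2})$, $\hat x=0$ and $y^\delta=y=0$.

First take $F=K$ and an $x_0$ with no zero coordinate. Each coordinate of $x_n-x_\alpha^\delta$ starts from a nonzero value and is multiplied by $1-\alpha\beta-\beta2^{-j}$ in every step. Thus $\|x_n-x_\alpha^\delta\|^{1/n}\to1-\alpha\beta$, and the factor in Theorem 2.7 cannot be reduced.

Next fix $\kappa\in(0,1)$ and an integer $N$ with $\kappa\sqrt N\ge24$. Let $I_0=\{0\}$ and $I_k=\{(k-1)N+1,\dots,kN\}$ for $k\ge1$. Define

$$g(x)_0=0,\qquad g(x)_j=\frac\kappa{\sqrt N}\,\big\|x|_{I_{k-1}}\big\|\quad(j\in I_k,\ k\ge1),\qquad F(x)=K(x-g(x)).$$

The map $g$ is positively homogeneous and $\kappa$-Lipschitz, so Assumption 2.2 holds with $Q=X$ and $\eta=0$. For $x_0=(1,0,0,\dots)$, Assumption 2.3 holds with $\varphi(\lambda)=\lambda$. Take $\beta=1/4$ and $0<\alpha\le1$, so that $q=1-\alpha/4$. We claim that

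$$\|x_n-\hat x\|\ge N^{-1}q^n\,n^{1/N-1}\qquad(n\ge2).\tag{5.1}$$

Put $u_n=q^{-n}x_n$ and $\gamma=\beta/q\in[1/4,1/3]$. For $j\ge1$ the iteration gives

$$u_{n,j}=\gamma2^{-j}\sum_{i<n}(1-\gamma2^{-j})^{n-1-i}g(u_i)_j,$$

with nonnegative terms. Let $m_k=\sum_{i<2^{kN+1}}\|u_i|_{I_k}\|$, so that $m_0\ge1$. For $j\in I_k$, $k\ge1$, and $2^j\le n<2^{j+1}$, every power in the sum is at least $1-2\gamma\ge1/3$. Therefore

$$u_{n,j}\ge\frac\kappa{12\sqrt N}\,2^{-j}m_{k-1}\ge\frac2N\,2^{-j}m_{k-1}.$$

Summing over these $N$ disjoint ranges of $n$ gives $m_k\ge2m_{k-1}$, hence $m_k\ge2^k$. For $n\ge2$ take $j=\lfloor\log_2n\rfloor\in I_k$. Since $k\ge j/N$, we obtain $\|u_n\|\ge N^{-1}2^{k-j}\ge N^{-1}n^{1/N-1}$, which is (5.1).

Now fix $c>0$, let $\alpha$ be small, and suppose that $\|x_n-\hat x\|\le c\alpha$. Then $n\ge2$, since $\|x_0\|,\|x_1\|\ge3/4$. With $t=n\alpha$ we have $q^n\ge e^{-t/3}$, and (5.1) gives

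$$\alpha^{-1/N}\le cN\,t^{1-1/N}e^{t/3}\le cNe^{4t/3}.$$

Hence

$$n\ge\frac3{4\alpha}\Big(\frac1N\ln\frac1\alpha-\ln(cN)\Big).$$

For $\alpha=\alpha_\delta=\delta^{2/3}$ this has the order of the upper bound (4.4). So under Assumption 2.2 the logarithm cannot in general be dropped for a single run with fixed $\alpha$, however small $\kappa>0$ is.

## 6. Conclusion

Under the range invariance condition of [5], the discretized frozen steepest descent method is a regularization method for every fixed initial guess with $k_0\|x_0-\hat x\|<2/9$ and $x_0-\hat x\perp\ker K$. Under a general source condition it is of optimal order, provided $\varepsilon_h^2\le\alpha_\delta$ and $b_h=O(\psi^{-1}(\delta))$. The safeguarded method covers the sharp range $k_0R<1$. We do not claim that $2/9$ is the best constant for the method without the safeguard.

## References

[1] M. Hanke, A. Neubauer, O. Scherzer, A convergence analysis of the Landweber iteration for nonlinear ill-posed problems, Numer. Math. 72 (1995) 21–37.

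[2] A. Neubauer, O. Scherzer, A convergence rate result for a steepest descent method and a minimal error method for the solution of nonlinear ill-posed problems, Z. Anal. Anwend. 14 (1995) 369–377.

[3] R. Ramlau, TIGRA—an iterative algorithm for regularizing nonlinear ill-posed problems, Inverse Problems 19 (2003) 433–465.

[4] M.M. Kokurin, Error estimates for the iteratively regularized gradient method for ill-posed optimization problems in a Hilbert space, arXiv:2608.03603 (2026).

[5] S. George, M. Sabari, Numerical approximation of a Tikhonov type regularizer by a discretized frozen steepest descent method, J. Comput. Appl. Math. 330 (2018) 488–498.

[6] I.K. Argyros, S. George, P. Jidesh, Inverse free iterative methods for nonlinear ill-posed operator equations, Int. J. Math. Math. Sci. 2014, Article ID 754154.

[7] B. Kaltenbacher, Convergence guarantees for coefficient reconstruction in PDEs from boundary measurements by variational and Newton type methods via range invariance, arXiv:2209.12596.

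[8] B. Kaltenbacher, Some Newton-type methods for the regularization of nonlinear ill-posed problems, Inverse Problems 13 (1997) 729–753.

[9] B. Kaltenbacher, Convergence rates under a range invariance condition with application to electrical impedance tomography, arXiv:2403.18704.

[10] P. Mahale, M.T. Nair, A simplified generalized Gauss–Newton method for nonlinear ill-posed problems, Math. Comp. 78 (2009) 171–184.

[11] Q. Jin, On a class of frozen regularized Gauss–Newton methods for nonlinear inverse problems, Math. Comp. 79 (2010) 2191–2211.

[12] F.E. Browder, C.P. Gupta, Monotone operators and nonlinear integral equations of Hammerstein type, Bull. Amer. Math. Soc. 75 (1969) 1347–1353.

[13] A. Taylor, F. Bach, Stochastic first-order methods: non-asymptotic and computer-aided analyses via potential functions, in: Proceedings of the Conference on Learning Theory, 2019; arXiv:1902.00947.

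[14] R. Plato, G. Vainikko, On the regularization of projection methods for solving ill-posed problems, Numer. Math. 57 (1990) 63–79.

[15] P. Mathé, S.V. Pereverzev, Discretization strategy for linear ill-posed problems in variable Hilbert scales, Inverse Problems 19 (2003) 1263–1277.

[16] S. Pereverzev, E. Schock, On the adaptive selection of the parameter in regularization of ill-posed problems, SIAM J. Numer. Anal. 43 (2005) 2060–2076.
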